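# Sharp Disturbance Gains of Diagonally Stable Linear-Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov diagonal stability (LDS) makes every member of the $\tau$-LTN family of linear-threshold networks globally exponentially stable, together with its fast and slow limits. This paper determines how much robustness the same certificate provides. We consider networks of arbitrary size whose drift matrix, in the normalized metric of the certificate, has unit stability margin, bounded norm, and numerical range in a sector of half-angle $\theta\in(0,\pi/2)$. Let $\gamma=1/2-\theta/\pi$. The fast limit has disturbance gain at most one. We prove that the worst-case gain of the member $\tau$ has exact order $(1+\tau)^{1-\gamma}$, and that the worst-case response of the slow limit to disturbances of size $\varepsilon$ is $\varepsilon^{\gamma+o(1)}$. The upper bounds allow heterogeneous dissipation. The lower bounds come from an explicit traveling wave on a ring. Up to an arbitrarily small loss in the exponent, they need only polylogarithmically many populations. The gain of the slow limit can also be exponential in the number of populations.

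## I. Introduction

Linear-threshold networks (LTNs) describe the firing rates of interacting neural populations. Their inputs are never exactly constant, so one would like a stability certificate to also bound the response to input fluctuations.

Retnaraj, Betteti, Davydov, Bullo and Cortés [1] embedded each LTN in the $\tau$-LTN family. Its fast limit is a *projected dynamical system* (PDS), and its slow limit is a *hard-selector system* (HSS). They proved that *Lyapunov diagonal stability* (LDS) makes both limits globally stable, and conjectured the same for the members in between. The conjecture was settled in [2], which proves global exponential stability of every member and both limits for constant inputs, and points to input-to-state stability as a next step. LDS cannot be weakened to total Hurwitz stability [3]. Contraction certificates [4] give robustness, but require more than LDS.

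One might hope that the certificate also bounds the disturbance gain uniformly along the family. We show that it does not, and we find the exact exponent of the loss.

The closest quantitative work concerns the Frank–Wolfe iteration for variational inequalities, which discretizes the HSS when the dissipation is uniform. Harks [5] gives instance-dependent distance bounds on a fixed polytope, allowing oracle errors. The paper [6] reports, from a companion paper, a sharp dimension-free rate on general convex sets, with an exponent depending on the condition number. We have not seen that companion paper, and its exponent may coincide with $\gamma$. Our results concern forced dynamics at every $\tau$ with heterogeneous dissipation, and our examples use only affine maps on boxes.

**Contributions:** For the class $\mathcal N(\theta,\kappa)$ of normalized LDS networks in Definition III.2, with all sizes measured in the norm of the certificate:

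1. we prove an input-to-state estimate with gain $O((1+\tau)^{1-\gamma})$, and deduce a response bound $O(\varepsilon^\gamma)$ that is uniform in $\tau\in(0,\infty]$;
2. we construct ring networks that attain this gain up to a constant factor;
3. we construct networks of polylogarithmic size that attain both bounds up to an arbitrarily small loss in the exponent;
4. we show that the gain of the HSS can be exponential in the number of populations.

Sections II and III give the preliminaries and the problem. Section IV proves the upper bounds. Sections V and VI contain the constructions. Section VII discusses the scope of the results, and Section VIII concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the usual vector norms. For diagonal $\Lambda\succ0$, set $\langle v,w\rangle_\Lambda=v^\top\Lambda w$ and $\|v\|_\Lambda=|\Lambda^{1/2}v|$. The numerical range of $M$ is $\mathcal W(M)=\{\xi^*M\xi:\xi\in\mathbb C^n,\ |\xi|=1\}$.

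Clipping to $[0,1]$ is denoted by $[\cdot]_0^1$. The hard selector $h(z)$ equals $\{0\}$, $[0,1]$ or $\{1\}$ according as $z<0$, $z=0$ or $z>0$. The map $\mathcal H$ applies $h$ componentwise. It is unchanged when its argument is multiplied by a positive number.

Positive constants $c,C$ may change from line to line. They depend only on $\theta,\kappa$, and on $\gamma'$ where it appears. We write $f\asymp g$ for $cg\le f\le Cg$.

### B. The Hilbert transform

For a $2\pi$-periodic function $f$, let $\hat f(m)$ be its Fourier coefficients and $\|f\|_2$ its root mean square. The Hilbert transform $\mathsf J$ multiplies $\hat f(m)$ by $-\mathrm i\operatorname{sgn}m$. For odd $n$, put $\xi_j=2\pi j/n$. Let $\mathsf J_n$ be the real skew-symmetric circulant matrix with eigenvalue $-\mathrm i\operatorname{sgn}m$ on $(\mathrm e^{\mathrm im\xi_j})_{j=1}^n$, for $|m|<n/2$.

We use two classical facts [12, Ch. 3]. If $Z$ maps the unit disk holomorphically into the upper half-plane and $-1<\nu<1$, then $Z^\nu$ belongs to the Hardy space $H^1$. If $\Phi\in H^1$, its boundary values satisfy $\mathsf J\operatorname{Re}\Phi=\operatorname{Im}\Phi+\text{const}$, as an identity of Fourier coefficients.

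## III. Problem setup

Let $W$ be the synaptic matrix, $D=\operatorname{diag}(d_i)\succ0$ the dissipation matrix, and $A=W-D$. We add a bounded measurable disturbance $e$ to the constant input $u$. In the slow time $s=t/\tau$, the $\tau$-LTN of [1] becomes
$$x'=-Dx+[Dx+\tau(Ax+u+e)]_0^1,$$
and the HSS, which we label $\tau=\infty$, becomes $x'\in-Dx+\mathcal H(Ax+u+e)$. Solutions are absolutely continuous curves in the invariant box $\mathcal X=\{x:Dx\in[0,1]^n\}$. They satisfy $|x'|_\infty\le1$.

**Lemma III.1** *(Implicit form of the family):* For every $\tau\in(0,\infty]$, the dynamics are equivalent to
$$x'+Dx\in\mathcal H\big(Ax+u+e-x'/\tau\big).\tag{1}$$

*Proof:* For scalars, $\sigma=[y]_0^1$ if and only if $\sigma\in h(y-\sigma)$. For finite $\tau$, apply this to the components of $\sigma=x'+Dx$ and $y=Dx+\tau(Ax+u+e)$. The case $\tau=\infty$ is the definition. ∎

**Definition III.2** *(Normalized LDS networks):* Fix $\theta\in(0,\pi/2)$ and $\kappa\ge\sec\theta$, and set
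$$\gamma=\frac12-\frac\theta\pi .$$
A real square matrix $M$ is *admissible* if
$$|M|\le\kappa,\qquad \mathcal W(M)\subset\{z:\operatorname{Re}z\ge1,\ |\arg z|\le\theta\}.$$
The class $\mathcal N(\theta,\kappa)$ consists of all $(A,D,u,\Lambda)$, of any size, such that $D\succeq I$, the matrix $\Lambda=\operatorname{diag}(\lambda_i)\succ0$ has trace one, and $M=-\Lambda^{1/2}A\Lambda^{-1/2}$ is admissible.

Every LDS network lies in such a class after rescaling. Indeed, let $A^\top\Lambda+\Lambda A\preceq-2\mu\Lambda$ and $d=\min_i d_i$. The substitution
$$(x,s,A,D,u,e,\tau)\mapsto(dx,\ ds,\ A/\mu,\ D/d,\ du/\mu,\ de/\mu,\ \mu\tau/d)$$
preserves (1) and makes $\mu=d=1$. Given a bound $\kappa>1$ on the resulting $|M|$, one may always take $\theta=\arccos(1/\kappa)$, so that $\gamma=\frac1\pi\arcsin(1/\kappa)$. The trace condition gives $\|v\|_\Lambda\le|v|_\infty$.

By [1], the undisturbed systems share a unique equilibrium $x^\star$, and
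$$\langle Ax^\star+u,\,x-x^\star\rangle_\Lambda\le0\qquad\text{for all }x\in\mathcal X.\tag{2}$$
For a solution $x$, define $\operatorname{dev}(x)=\limsup_{s\to\infty}\|x(s)-x^\star\|_\Lambda$.

**Problem 1** *(Robustness implied by the certificate):* Let $R(\tau,\varepsilon)$ be the supremum of $\operatorname{dev}(x)$ over networks in $\mathcal N(\theta,\kappa)$, disturbances with $\sup_s\|e(s)\|_\Lambda\le\varepsilon$, and solutions of (1). Determine $R(\tau,\varepsilon)$ and the gain $G(\tau)=\sup_{\varepsilon>0}R(\tau,\varepsilon)/\varepsilon$.

For the PDS, the computation in [1, Theorem V.4] gives $\frac12\frac{d}{dt}\|x-x^\star\|_\Lambda^2\le-\|x-x^\star\|_\Lambda^2+\varepsilon\|x-x^\star\|_\Lambda$. Its gain is therefore at most one. In the other direction, a single population with $A=-1$, $D=1$, $u=0$ and $x\equiv e\equiv\varepsilon$ shows that
$$R(\tau,\varepsilon)\ge\varepsilon\qquad(0<\varepsilon\le1).\tag{3}$$

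## IV. The $\tau$-LTN family: input-to-state stability

Fix a network in $\mathcal N(\theta,\kappa)$, a finite $\tau$, and a solution of (1). Until Corollary IV.4 we use the time $t=\tau s$. Put $\delta=1/(1+\tau)$ and
$$g=Ax+u+e-\dot x,\qquad\sigma=\tau\dot x+Dx\in\mathcal H(g).$$

For $y\in[0,1]$, let $F(y,w)=\max_{\zeta\in[0,1]}w(\zeta-y)=\max(w,0)-wy$. Then $F\ge0$, with equality exactly when $y\in h(w)$. The slow-limit Lyapunov function of [1] is
$$V_\infty(x)=\sum_i\lambda_iF\big(d_ix_i,(Ax+u)_i\big).$$
It is a gap function of the kind used for best-response dynamics [7]. We evaluate it on low-pass filtered copies of $g$ and average over the bandwidth. This is a multiplier argument in the tradition of Zames and Falb [8].

For $r\ge\delta$, define $g_r$ by $\dot g_r=r(g-g_r)$ and $g_r(0)=Ax(0)+u$. Set
$$V_r=\sum_i\frac{\lambda_i}{\max(r\tau,d_i)}\,F(d_ix_i,g_{r,i}).$$
Since $d_i\ge1$, we have $V_r(0)\le V_\infty(x(0))$.

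**Lemma IV.1** *(Dissipation at every bandwidth):* For $r\ge\delta$ and a.e. $t$,
$$\dot V_r\le-\delta V_r+\langle\dot x,\,g-g_r\rangle_\Lambda.$$

*Proof:* Fix $i$, and write $y=d_ix_i$, $w=g_{r,i}$ and $k=d_i/\tau\ge\delta$. Then $\dot y=k(\sigma_i-y)$. Since $F$ is affine in $y$ and convex in $w$,
$$\tfrac{d}{dt}F(y,w)\le k\,[F(\sigma_i,w)-F(y,w)]+r\,[F(y,g_i)-F(y,w)].$$
Because $F(\sigma_i,g_i)=0$, the formula for $F$ gives
$$F(\sigma_i,w)+F(y,g_i)=F(y,w)+(\sigma_i-y)(g_i-w).$$
Both terms on the left are nonnegative, and $\sigma_i-y=\tau\dot x_i$. Hence
$$\tfrac{d}{dt}F(y,w)\le-\min(r,k)F(y,w)+\max(r\tau,d_i)\,\dot x_i(g_i-w).$$
Multiply by $\lambda_i/\max(r\tau,d_i)$ and sum. ∎

We next choose the averaging weights. Put
$$\rho=\frac\delta2,\qquad\vartheta=\arctan\frac{\tan\theta}{1-\rho},\qquad\alpha=\frac{2\vartheta}\pi,\qquad\ell=\frac\kappa{\cos\vartheta}.$$
As $\tau$ varies, $\alpha$ stays in a compact subset of $(0,1)$ and $\ell\asymp1$. Moreover $0\le\alpha-2\theta/\pi\le C\delta$, so
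$$\delta^{-\alpha}\le C\delta^{-2\theta/\pi}=C(1+\tau)^{1-2\gamma}.\tag{4}$$
For $a\in[\delta,1]$, let $\mathbb E_a$ denote the average over $r=a+\ell b$, where $b\in(0,1)$ has probability density $\frac{\sin\pi\alpha}{\pi}b^{\alpha-1}(1-b)^{-\alpha}$. Euler's beta integral gives, for $\operatorname{Re}p>-a$,
$$K_a(p):=\mathbb E_a\frac1{p+r}=(p+a)^{\alpha-1}(p+a+\ell)^{-\alpha}.$$

**Lemma IV.2** *(Positivity of the multiplier):* Let $p=-\rho+\mathrm i\omega$ with $\omega\in\mathbb R$, let $z\in\mathcal W(M)$, and put $\chi=(a+|\omega|)/(1+|\omega|)\le1$. Then
$$\operatorname{Re}\big[K_a(p)(p+z)\big]\ge c\big(\chi^\alpha+a^{\alpha-1}\mathbf 1_{|\omega|\le a}\big),\qquad|pK_a(p)|\le C\chi^\alpha.$$

*Proof:* By conjugation we may assume $\omega\ge0$. We have $|p|\le|p+a|\asymp a+\omega$ and $|p+a+\ell|\asymp|p+z|\asymp1+\omega$. This gives the second bound, and also $|K_a(p)(p+z)|\asymp\chi^{\alpha-1}$.

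It remains to control $\Theta=\arg K_a(p)+\arg(p+z)$. Put $\varphi=\arctan(\omega/\ell)$ and $\psi=\pi/2-\arg(p+a)$. Admissibility gives $|\arg(z-\rho)|\le\vartheta$ and $|z-\rho|\le\kappa$. Thus $\mathrm e^{\mathrm i\vartheta}(p+z)$ has imaginary part at least $\omega\cos\vartheta$ and real part at most $\kappa$. It follows that $\arg(p+z)\ge\varphi-\vartheta$. Since $0\le\arg(p+a+\ell)\le\varphi$,
$$\Theta\ge\varphi-\vartheta-(1-\alpha)\big(\tfrac\pi2-\psi\big)-\alpha\varphi=-\tfrac\pi2+(1-\alpha)(\varphi+\psi).$$
On the other side,
$$\Theta\le\arg(p+z)-(1-\alpha)\arg(p+a)\le\tfrac\pi2-c.$$
Here we use $\arg(p+z)\le\arctan(2\kappa+2)$ when $\omega\le1$, and $\arg(p+a)\ge\pi/4$ when $\omega\ge1$. Therefore
$$\cos\Theta\ge c(\varphi+\psi)\ge c\Big(\frac\omega{1+\omega}+\frac a{a+\omega}\Big).$$
The last bracket is at least $\chi$. For $\omega\le a$ it is at least $1/2$, while $\chi\le2a$. This proves the first bound. ∎

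**Theorem IV.3** *(Input-to-state estimate under LDS):* For every network in $\mathcal N(\theta,\kappa)$ and every finite $\tau$, each solution satisfies
$$\|x(t)-x^\star\|_\Lambda^2\le C(1+\tau)^{1-2\gamma}\Big(\mathrm e^{-\delta t}V_\infty(x(0))+\int_0^t\mathrm e^{-\delta(t-t')}\|e(t')\|_\Lambda^2\,dt'\Big).$$

*Proof:* Fix $t$ and put $\mathcal E=V_\infty(x(0))+\int_0^t\mathrm e^{\delta t'}\|e\|_\Lambda^2\,dt'$. Define $w_r$ and $e_r$ by $\dot w_r=\dot x-rw_r$ and $\dot e_r=r(e-e_r)$, with zero initial values. Differentiation verifies that
$$g_r=Ax+u+e_r-(A+rI)w_r.\tag{5}$$
Thus $g-g_r$ is the zero-state output of a causal filter, with transfer function $p/(p+r)$ from $e$ and $-(pI-A)/(p+r)$ from $\dot x$.

Let $\tilde v$ and $\tilde e$ be the unitary Fourier transforms of $\mathrm e^{\rho t'}\Lambda^{1/2}\dot x(t')$ and $\mathrm e^{\rho t'}\Lambda^{1/2}e(t')$, both truncated to $[0,t]$. Lemma IV.1, causality and Parseval's identity give, with $p=-\rho+\mathrm i\omega$,
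$$\mathrm e^{\delta t}V_r(t)\le V_\infty(x(0))+\operatorname{Re}\int_{\mathbb R}\tilde v^*\,\frac{p\tilde e-(pI+M)\tilde v}{p+r}\,d\omega.$$
Apply $\mathbb E_a$, Lemma IV.2 and Young's inequality. For each $a\in[\delta,1]$ we get
$$\mathrm e^{\delta t}\,\mathbb E_aV_r(t)+c\int_{\mathbb R}\big(\chi^\alpha+a^{\alpha-1}\mathbf 1_{|\omega|\le a}\big)|\tilde v|^2d\omega\le C\mathcal E.\tag{6}$$

For $a=\delta$, the interval $[\delta,2\delta]$ has probability at least $c\delta^\alpha$. So we can fix $r\in[\delta,2\delta]$ with
$$V_r(t)\le C\delta^{-\alpha}\mathrm e^{-\delta t}\mathcal E.$$
Next, (6) gives $\int_{|\omega|\le a}|\tilde v|^2\le Ca^{1-\alpha}\mathcal E$ for $a\in[\delta,1]$. The same holds for $a>1$, by (6) with $a=1$, where $\chi\equiv1$. Cauchy–Schwarz on dyadic frequency bands now yields
$$\mathrm e^{\rho t}\|w_r(t)\|_\Lambda\le C\int_{\mathbb R}\frac{|\tilde v|\,d\omega}{\delta+|\omega|}\le C\sum_{j\ge0}(2^j\delta)^{-\alpha/2}\mathcal E^{1/2}\le C\delta^{-\alpha/2}\mathcal E^{1/2}.$$
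Jensen's inequality gives $\|e_r(t)\|_\Lambda^2\le2\mathrm e^{-\delta t}\mathcal E$.

Finally, let $z=x(t)-x^\star$. Since $r\tau\le2\le2d_i$, taking $\zeta=d_ix_i^\star$ in the definition of $F$ gives $2V_r\ge-\langle g_r,z\rangle_\Lambda$. By (2) and admissibility, $-\langle Ax+u,z\rangle_\Lambda\ge\|z\|_\Lambda^2$. With (5) and $r\le 2$, this implies
$$\|z\|_\Lambda^2\le2V_r+\|z\|_\Lambda\big(\|e_r\|_\Lambda+(\kappa+2)\|w_r\|_\Lambda\big).$$
Hence $\|z\|_\Lambda^2\le C\delta^{-\alpha}\mathrm e^{-\delta t}\mathcal E$, and (4) finishes the proof. ∎

**Corollary IV.4** *(Upper bound on the response):* For finite $\tau$, we have $G(\tau)\le C(1+\tau)^{1-\gamma}$. For all $\tau\in(0,\infty]$ and $\varepsilon\in(0,1]$,
$$R(\tau,\varepsilon)\le C\varepsilon\,T^{1-\gamma},\qquad T:=\min\{1+\tau,\ 1/\varepsilon\}.$$

*Proof:* Letting $t\to\infty$ in Theorem IV.3 gives the first claim. It also gives the second when $\tau\le1/\varepsilon$.

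Let $\tau>1/\varepsilon$. By Lemma III.1, a solution of the member $\tau$ also solves the member $1/\varepsilon$, with disturbance $e+(\varepsilon-1/\tau)x'$. This disturbance has norm at most $2\varepsilon$, because $\|x'\|_\Lambda\le1$. Thus $R(\tau,\varepsilon)\le2\varepsilon\,G(1/\varepsilon)\le C\varepsilon^\gamma$. ∎

## V. Finite timescales: an extremal ring

We first construct a wave that sustains itself, with no disturbance, on a continuum ring without upper saturation. Its firing profile $a$ is integrable but not square integrable, which lets it escape the Lyapunov argument. The construction uses the classical solution of Carleman's singular integral equation [9].

Put $\beta=\theta/\pi\in(0,1/2)$, so that $1/2+\beta=1-\gamma$. Let $r(\xi)$ be the distance from $\xi$ to $\pi\mathbb Z$.

**Lemma V.1** *(Singular wave profile):* There are nonnegative $2\pi$-periodic functions $a,P,Q$ and a number $u_0$ such that
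$$P'+P=a,\qquad(I+\tan\theta\,\mathsf J)P=Q+u_0.$$
The function $a$ is positive on $(-\pi,0)$ and zero on $(0,\pi)$, and $Q$ is zero on $[-\pi,0]$. Moreover $a\le Cr^{\beta-1}$ and $Q\le Cr^\beta$.

*Proof:* The map $Z(z)=\mathrm i(1-z)/(1+z)$ sends the disk to the upper half-plane, and $Z(\mathrm e^{\mathrm i\xi})=\tan(\xi/2)$. For $k>0$, let
$$\Phi=\frac{\mathrm i}{\sin\theta}\big(Z^{\beta-1}-kZ^\beta\big)\in H^1,\qquad a=\operatorname{Re}\Phi,\qquad b=\sec\theta\,\operatorname{Re}(\mathrm e^{-\mathrm i\theta}\Phi).$$
On $(-\pi,0)$ we have $\arg Z=\pi$, so $a=|Z|^{\beta-1}+k|Z|^\beta$ and $b=0$. On $(0,\pi)$ we have $a=0$ and $b=\sec\theta\,(Z^{\beta-1}-kZ^\beta)$. Both functions are $O(r^{\beta-1})$, because $\beta<1/2$. By Section II-B, $(I+\tan\theta\,\mathsf J)a=b+u_0$ for some constant $u_0$.

Choose $k>0$ so that $\int_0^\pi\mathrm e^\xi b(\xi)\,d\xi=0$. Set $Q=0$ on $[-\pi,0]$, and $Q(\xi)=\int_0^\xi\mathrm e^{\xi'-\xi}b(\xi')\,d\xi'$ on $[0,\pi]$. Then $Q$ is the periodic solution of $Q'+Q=b$, and $|Q|\le Cr^\beta$. It is nonnegative, because $b$ changes sign once on $(0,\pi)$, from positive to negative.

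Let $P\ge0$ be the periodic solution of $P'+P=a$. Comparing Fourier coefficients gives the second identity. ∎

We now smooth this wave and sample it on a finite ring. The resulting error becomes the disturbance.

**Proposition V.2** *(Traveling wave on a finite ring):* For odd $n\ge3$, let $A=-(I+\tan\theta\,\mathsf J_n)$ and $\Lambda=I/n$. There are $u\in\mathbb R^n$ and smooth $2\pi$-periodic curves $x,e$ such that
$$\sigma:=x'+x\ge0,\qquad g:=Ax+u+e\le0,$$
and $\sigma_j,g_j$ have disjoint closed supports for each $j$. Furthermore $\|\hat x(1)\|_\Lambda\ge c$, and at all times
$$|\sigma|_\infty\le Cn^{1-\beta},\qquad\|e\|_\Lambda\le Cn^{-1/2-\beta},\qquad\|e'\|_\Lambda+\|x'\|_\Lambda\le Cn^{1/2-\beta}.$$

*Proof:* Let $a_n,P_n,Q_n$ be the convolutions of $a,P,Q$ with a standard even nonnegative mollifier supported in $[-1/n,1/n]$. Let $\chi_n$ be a smooth cutoff with values in $[0,1]$, equal to $1$ where $r\le2/n$ and to $0$ where $r\ge3/n$, with $|\chi_n^{(k)}|\le Cn^k$ for $k\le2$. Put $f=\chi_nQ_n$. Then $Q_n-f\ge0$ is supported in $[2/n,\pi-2/n]$, away from the support of $a_n$.

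Lemma V.1 gives $|a_n^{(k)}|\le Cn^k(1/n+r)^{\beta-1}$ and $|f^{(k)}|\le Cn^{k-\beta}$ for $k\le2$. The support of $f$ has length $O(1/n)$, and $P_n'+P_n=a_n$. Hence
$$\|P_n^{(k+1)}\|_2\le\|a_n^{(k)}\|_2\le Cn^{k+1/2-\beta},\qquad\|f^{(k)}\|_2\le Cn^{k-1/2-\beta}.\tag{7}$$

For a smooth periodic $\varphi$, let $(S\varphi)(s)=(\varphi(s+\xi_j))_{j=1}^n$. We claim that
$$\|S\varphi\|_\Lambda\le\|\varphi\|_2+\frac{2\pi}n\|\varphi'\|_2,\qquad\|(\mathsf J_nS-S\mathsf J)\varphi\|_\Lambda\le\frac Cn\|\varphi'\|_2.\tag{8}$$
For the first bound, use $|\varphi(s+\xi_j)|\le|\varphi(\xi)|+\int_{I_j}|\varphi'|$ for $\xi$ in the cell $I_j=[s+\xi_j,s+\xi_{j+1}]$, and take root mean squares. For the second, note that $\mathsf J_nS=S\mathsf J$ on the modes $|m|<n/2$. The remaining part $\varphi^>$ of $\varphi$ satisfies $\|\varphi^>\|_2\le2\|\varphi'\|_2/n$. Apply the first bound to $\varphi^>$ and $\mathsf J\varphi^>$.

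Now set
$$x=SP_n,\qquad u=u_0\mathbf 1,\qquad e=Sf+\tan\theta\,(\mathsf J_nS-S\mathsf J)P_n.$$
Then $\sigma=Sa_n$ and $g=-S(Q_n-f)$, which have the required signs and supports. The upper bounds follow from the pointwise bound on $a_n$, together with (7) and (8). Finally,
$$\|\hat x(1)\|_\Lambda=|\hat P_n(1)|\ge c|\hat a(1)|\ge c\int_{-\pi}^0a(\xi)|\sin\xi|\,d\xi\ge c.\qquad∎$$

**Theorem V.3** *(Exact order of the gain):* For all $\tau\in(0,\infty)$,
$$G(\tau)\asymp(1+\tau)^{1-\gamma}.$$
More precisely, let $n\ge3$ be odd, $\tau\in[n,\infty]$ and $0<\varepsilon\le n^{-3/2}$. The ring with $D=I$, $W=-\tan\theta\,\mathsf J_n$, $\Lambda=I/n$ and a suitable $u$ has a periodic solution with $\sup\|e\|_\Lambda\le\varepsilon$ and $\operatorname{dev}(x)\ge cn^{1-\gamma}\varepsilon$.

*Proof:* The matrix $I+\tan\theta\,\mathsf J_n$ is normal with eigenvalues $1$ and $1\pm\mathrm i\tan\theta$, so it is admissible.

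Multiply $x,u,e$ from Proposition V.2 by $\lambda=c\varepsilon n^{1/2+\beta}$. For small $c$, this makes $0\le\sigma\le1$, so $x\in\mathcal X$ and $\sigma\in\mathcal H(g)$. Therefore $x$ solves (1) with disturbance $e+x'/\tau$. Since $\tau\ge n$, this disturbance has norm at most $C\lambda n^{-1/2-\beta}\le\varepsilon$. By Parseval's identity, $\operatorname{dev}(x)\ge\|\hat x(1)\|_\Lambda\ge c\lambda$.

For $\tau\ge3$, take $n$ to be the largest odd integer not exceeding $\tau$. For $\tau<3$, use (3). The upper bound is Corollary IV.4. ∎

## VI. Slow limit: self-similar cascades

The ring does not reach the bound $\varepsilon^\gamma$, because saturation limits its amplitude. It also needs about $\tau$ populations. We remove both restrictions with a module of fixed size whose disturbance is supplied by faster copies of itself. Turning periodic signals into static couplings by means of cyclic shifts is a familiar device in converse multiplier results; see [10].

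**Lemma VI.1** *(Self-similar module):* Let $\gamma<\gamma'<1/2$ and $\nu=1-\gamma'$. There exist $\eta>0$, an integer $K\ge2$, real square matrices $M_0,B_1,\dots,B_K$, a vector $\bar u$, and a nonconstant $2\pi$-periodic Lipschitz curve $Y$ in the unit cube, such that:

1. $I\otimes M_0-E$ is admissible for an identity $I$ of any size and every real $E$ with $|E|\le\eta$;
2. the $B_m$ have mutually orthogonal ranges, and $\sum_mm^{2\nu}|B_m|^2\le\eta^2/8$;
3. for a.e. $s$,
$$Y'(s)+Y(s)\in\mathcal H\Big(-M_0Y(s)+\bar u+\sum_{m=1}^KB_mY(ms)\Big).\tag{9}$$

*Proof: Step 1: a ring with a small disturbance.* Choose $\theta_0\in(0,\theta)$ with $\nu<1/2+\theta_0/\pi$, and $\varrho>1$ with $\varrho\sec\theta_0<\sec\theta$. Let $A=-\varrho(I+\tan\theta_0\,\mathsf J_n)$. The norm and numerical range of $-A$ do not depend on $n$, and they satisfy the admissibility conditions strictly. So there is $\eta>0$, independent of $n$, such that $-I\otimes A-E$ is admissible whenever $|E|\le\eta$.

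Take $x,u,e$ from Proposition V.2 with angle $\theta_0$, and multiply $u,e$ by $\varrho$. Write $[f]_\nu^2=\sum_{m\ge1}m^{2\nu}|\hat f(m)|^2$. Hölder's inequality and Parseval's identity give
$$[f]_\nu\le(\sup|f|)^{1-\nu}(\sup|f'|)^\nu.\tag{10}$$
Thus $[e]_\nu/|\hat x(1)|\le Cn^{\nu-1/2-\theta_0/\pi}\to0$. Fix $n$ so large that
$$[e]_\nu^2<\tfrac18\eta^2|\hat x(1)|^2.\tag{11}$$
Scale $x,u,e$ by a common factor so that $\sigma=x'+x\le1$. As before, $g=Ax+u+e$.

*Step 2: a nearby solution that tolerates changes in the disturbance.* Take a grid of step $\Delta=2\pi/L$ with $L$ a large integer. The constants in this step do not depend on $\Delta$. Let $I_j(s)=\int_0^s\sigma_j$. On the cell $[k\Delta,(k+1)\Delta)$, for $0\le k<L$, set
$$\tilde\sigma_j=\lfloor I_j((k+1)\Delta)/\Delta\rfloor-\lfloor I_j(k\Delta)/\Delta\rfloor\in\{0,1\},$$
and extend periodically. Then $|\int_0^s(\tilde\sigma_j-\sigma_j)|\le2\Delta$ on $[0,2\pi]$. By integration by parts, the periodic solution $y$ of $y'+y=\tilde\sigma$ satisfies $|y-x|\le C\Delta$.

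A cell on which $\tilde\sigma_j=1$ meets the support of $\sigma_j$. For small $\Delta$, the function $g_j$ therefore vanishes on that cell. Since $g_j\le0$, we have $(2\tilde\sigma_j-1)g_j\ge0$ everywhere.

The function $w=A(y-x)$ is $C$-Lipschitz and $|w|\le C\Delta$. Let $q$ be its piecewise cubic interpolant with zero slopes at the grid points. Then $q$ is $C^1$, with $|q|\le C\Delta$ and $|q'|\le C$. Also $|w_j-q_j|\le C_1\operatorname{dist}(s,\Delta\mathbb Z)$ for a constant $C_1$.

Let $r_j(s)$ be the distance from $s$ to the nearest jump of $\tilde\sigma_j$, and put
$$\psi_j=(2\tilde\sigma_j-1)\,\Delta\sin\big(\pi\min\{r_j/\Delta,\,1/2\}\big),\qquad\bar e=e-q+(C_1+1)\psi.$$
Each $\psi_j$ is $C^1$, with $|\psi_j|\le\Delta$, $|\psi_j'|\le\pi$ and $(2\tilde\sigma_j-1)\psi_j\ge\operatorname{dist}(s,\Delta\mathbb Z)$. By (10), $[\bar e-e]_\nu\le C\Delta^{1-\nu}$. Fix $\Delta$ so small that (11) holds with $\bar e,y$ in place of $e,x$.

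Call a periodic $f$ *compatible* if $f-\bar e$ vanishes on the grid and is $1$-Lipschitz. For such $f$,
$$Ay+u+f=g+(w-q)+(f-\bar e)+(C_1+1)\psi.$$
The $j$th component of the right side, multiplied by $2\tilde\sigma_j-1$, is nonnegative. Hence
$$y'+y\in\mathcal H(Ay+u+f)\quad\text{for every compatible }f.\tag{12}$$

*Step 3: a compatible disturbance made from copies of $y$.* For an integer $p$, let $\zeta_l=2\pi l/p$ and define
$$Y(s)=\big(y(s+\zeta_l)\big)_{l=1}^p,\qquad v=\big(\mathrm e^{\mathrm i\zeta_l}\hat y(1)\big)_{l=1}^p,\qquad\phi(s)=\frac{v^*Y(s)}{|v|^2}.$$
Then $\phi(s+\zeta_l)=\mathrm e^{\mathrm i\zeta_l}\phi(s)$. The functions $y$ and $y'$ have bounded variation, so their Riemann sums converge uniformly. Thus $\phi(s)\to\mathrm e^{\mathrm is}$ in the Lipschitz norm as $p\to\infty$.

We seek a compatible function of the form
$$f(s)=c_0+2\operatorname{Re}\sum_{m=1}^Kc_m\phi(ms),\qquad\sum_{m\ge1}m^{2\nu}|c_m|^2<\tfrac18\eta^2|\hat y(1)|^2,\tag{13}$$
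with $c_0\in\mathbb R^n$ and $c_m\in\mathbb C^n$.

First replace $\phi(s)$ by $\mathrm e^{\mathrm is}$. The Fejér means of $\bar e$ converge in $C^1$. Their errors on the grid can be removed by trigonometric polynomials of degree at most $L$ that tend to zero. For some $K\ge L$, this gives (13), with $f-\bar e$ vanishing on the grid and $\frac12$-Lipschitz.

Now fix $K$ and let $p\to\infty$. The linear map from the coefficients in (13) to the grid values of $f$ converges to a surjective map. So a correction of the coefficients that tends to zero restores the grid values. The other two conditions persist. Fix such a $p>2K$.

Let $b_m=(\mathrm e^{\mathrm im\zeta_l}c_m)_{l=1}^p$ and $B_m=2\operatorname{Re}(b_mv^*)/|v|^2$. Then
$$\big(f(s+\zeta_l)-c_0\big)_{l=1}^p=\sum_mB_mY(ms).$$
By (12), the inclusion (9) holds with $M_0=-I_p\otimes A$ and $\bar u=\mathbf 1_p\otimes(u+c_0)$. Since $p>2K$, the vectors $b_m,\overline{b_m}$ for $1\le m\le K$ are mutually orthogonal, and $v\perp\overline v$. So the $B_m$ have orthogonal ranges and $|B_m|=|c_m|/|\hat y(1)|$. Now (13) gives property 2. ∎

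**Theorem VI.2** *(Sharpness in polylogarithmic dimension):* Let $\gamma'>\gamma$, $\tau\in(0,\infty]$, $\varepsilon\in(0,1]$ and $T=\min\{1+\tau,1/\varepsilon\}$. Some network in $\mathcal N(\theta,\kappa)$ with at most $C(1+\log T)^C$ populations has a periodic solution of (1) with
$$\sup\|e\|_\Lambda\le\varepsilon,\qquad\operatorname{dev}(x)\ge c\,\varepsilon\,T^{1-\gamma'}.$$
If $\tau\ge2/\varepsilon$, one can also require $\sup|e|_\infty\le\varepsilon$. In particular, $R(\infty,\varepsilon)=\varepsilon^{\gamma+o(1)}$ as $\varepsilon\to0$.

*Proof:* We may assume $\gamma'<1/2$. By (3), we may also assume $\tau\ge1$. Take the module of Lemma VI.1. For an integer $N\ge1$, let $\mathcal S$ be the set of integers in $[1,N]$ with no prime factor above $K$. It has at most $(1+\log_2N)^K$ elements.

*The network.* Use one block for each $k\in\mathcal S$, with dissipation $kI$, input $\bar u/k$, and
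$$(Ax)_k=-M_0x_k+\sum_{m\le K,\ km\le N}mB_mx_{km}.$$
Evaluate (9) at time $ks$ and divide the argument of $\mathcal H$ by $k$. This shows that $x_k(s)=Y(ks)/k$ solves the HSS with disturbance
$$e_k(s)=\frac1k\sum_{m\le K,\ km>N}B_mY(kms).$$
Only blocks with $k>N/K$ are disturbed. Hence $|e|_\infty\le C_0/N$ for a constant $C_0$.

*The certificate.* By property 2, there are positive rationals $t_m\ge2|B_m|^2/\eta^2$, for $2\le m\le K$, with $\sum_mm^{2\nu}t_m\le1/2$. Define positive weights on $\mathcal S$ by
$$w_1=1,\qquad w_j=\sum_{2\le m\le K,\ m\mid j}t_m\,w_{j/m}\quad(j>1).$$
Let the $k$th block of $\Lambda$ be proportional to $k^2w_kI$. Then $M=I\otimes M_0-E$, where $E$ has blocks $E_{k,km}=\sqrt{w_k/w_{km}}\,B_m$. Since the ranges of the $B_m$ are orthogonal,
$$|E\xi|^2\le\sum_{j\in\mathcal S}\frac{|\xi_j|^2}{w_j}\sum_{m\le K,\ m\mid j}w_{j/m}|B_m|^2\le\Big(\frac{\eta^2}8+\frac{\eta^2}2\Big)|\xi|^2.$$
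By property 1, the network belongs to $\mathcal N(\theta,\kappa)$.

*The response.* The sum $\Sigma=\sum_{j\in\mathcal S}j^{2\nu}w_j$ satisfies $\Sigma\le1+\Sigma/2$. Therefore $\sum_kk^2w_k\le2N^{2-2\nu}=2N^{2\gamma'}$. So the first block carries at least $N^{-2\gamma'}/2$ of the trace of $\Lambda$. Its state is the fixed nonconstant periodic curve $Y$, and hence
$$\operatorname{dev}(x)\ge cN^{-\gamma'}.$$

Take $N=\lceil2C_0T\rceil$. By Lemma III.1, $x$ solves the member $\tau$ with disturbance $e+x'/\tau$. Its components are at most $1/(2T)+1/\tau$ in absolute value. If $\tau\ge2/\varepsilon$, then $T=1/\varepsilon$ and this bound is at most $\varepsilon$, as required.

In the remaining case the bound is at most $3/T$. Multiply $\Lambda$ by $(\varepsilon T/3)^2<1$, and give the rest of the trace to one isolated population at rest, with $A=-1$ and $D=1$. This multiplies both the norm of the disturbance and $\operatorname{dev}(x)$ by $\varepsilon T/3$, which proves the claim.

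The last assertion follows by combining the lower bound with Corollary IV.4. ∎

**Remark VI.3.** For $\tau\ge2/\varepsilon$, unequal weights serve only to keep the network small. The weights above are rational, say $\lambda_i=n_i/n$. Replace population $i$ by $n_i$ copies. Let the new drift act as $A$ on vectors whose copies agree, and as $-I$ on their orthogonal complement. The same response then occurs in a network of $\mathcal N(\theta,\kappa)$ with $\Lambda=I/n$.

A simpler cascade gives exponential amplification at the slow limit. It exploits the gap between the Euclidean and maximum norms of a coupling matrix, a gap that also underlies the divergence of chaotic relaxation [11].

**Theorem VI.4** *(Exponential gain of the HSS):* For every $n$, some network in $\mathcal N(\theta,\kappa)$ with $n$ populations, $D=I$ and $\Lambda=I/n$ has an HSS solution with
$$\operatorname{dev}(x)\ge c\,2^{cn}\sup\|e\|_\Lambda>0.$$

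*Proof:* Fix $\varrho\in(1,\sec\theta)$ and $\eta>0$ such that $\varrho(I-E)$ is admissible whenever $|E|\le\eta$. Let $U$ be a Hadamard matrix of order $m$, a power of two with $4/\sqrt m\le\eta$. Put $B=4U^{-1}$. Then
$$|B|\le\eta,\qquad|Bv|_\infty\le4|v|_\infty,\qquad|B^{-1}v|_\infty\le|v|_1/4.$$
Choose $1$-periodic Lipschitz pulses $\psi_1,\dots,\psi_m$ with values in $[0,1]$ and disjoint supports, each equal to $1$ on an interval of length $1/(2m)$.

Consider the scalar inclusion $z'+z\in h(v-z)$. It has solutions in $[0,1]$ for every continuous input $v$ [13]. We need two facts about it.

(a) *If two inputs differ by at most $\delta$, then so do solutions with the same initial value.* Indeed, $z-\tilde z>\delta$ implies $v-z<\tilde v-\tilde z$, and then $(z-\tilde z)'<0$.

(b) *Let $0<b<1/(6m)$, and let $y$ be $b$-Lipschitz with values in $[b,2b]$. If $v(s)=b+(y(s)-b)\psi_i(s/\Delta)$ and $z(0)=y(0)$, then $0\le y-z\le3b\Delta$.* Indeed, $z>y\ge v$ implies $z'=-z\le y'$, so $z\le y$ at all times. Consequently $(y-z)'\le3b$. While $z<y$ and the pulse equals $1$, we have $(y-z)'\le3b-1$. Since $3b<1/(2m)$, the gap cannot stay positive for a full period $\Delta$ after leaving zero.

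Let $J=\lfloor n/m\rfloor$. If $J=0$, use $n$ copies of the example behind (3). Otherwise we define targets $y^j$ in $\mathbb R^m$ whose components are $b_j$-Lipschitz with values in $[b_j,b_j+2^{1-j}]$. Start with $b_1=1$ and $y^1=\frac12(3+\sin s)\mathbf 1$. Given $y^j$, choose $\Delta_j>0$ with $3b_j\Delta_j\le8^{-j}$, and set
$$v^j_i=b_j+(y^j_i-b_j)\psi_i(s/\Delta_j),\qquad y^{j+1}=(b_{j+1}+2^{-1-j})\mathbf 1+B^{-1}(v^j-b_j\mathbf 1).$$
Here $b_{j+1}\ge1$ is any Lipschitz constant of $B^{-1}v^j$. The pulses are disjoint, so $|v^j-b_j\mathbf 1|_1\le2^{1-j}$. Thus $y^{j+1}$ has the required range. Also $v^j=By^{j+1}+u^j$ for a constant vector $u^j$.

Multiply all $y^j,v^j,u^j,b_j$ by a factor $\lambda>0$ so small that $b_j<1/(6m)$ for $j\le J$. Consider the layered network
$$x_j'+x_j\in\mathcal H(-x_j+Bx_{j+1}+u^j)\quad(j<J),\qquad x_J'+x_J\in\mathcal H(-x_J+b_J\mathbf 1+e),$$
with $e=v^J-b_J\mathbf 1$ and $x_j(0)=y^j(0)$.

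By (a) and (b), the errors $\delta_j=\sup|x_j-y^j|_\infty$ satisfy $\delta_j\le\lambda8^{-j}+4\delta_{j+1}$, where $\delta_{J+1}=0$. So $\delta_1\le\lambda/4$. Each component of $x_1$ therefore oscillates forever over a range of at least $\lambda/2$, whereas $|e|\le\lambda2^{1-J}$.

Add $n-mJ$ isolated populations at rest, each with $A=-1$, and multiply $A,u,e$ by $\varrho$. The network now lies in $\mathcal N(\theta,\kappa)$ with $\Lambda=I/n$, and $\operatorname{dev}(x)\ge\varrho^{-1}2^{J-3}\sup\|e\|_\Lambda$. The disturbance is nonzero, since $\operatorname{dev}(x)>0$ and the undisturbed HSS converges [1, Theorem VI.6]. ∎

## VII. Discussion

Corollary IV.4 and Theorem VI.2 answer Problem 1. Up to an arbitrarily small loss in the exponent of $T$, the worst-case response for $\varepsilon\le1$ is
$$\min\big\{\varepsilon(1+\tau)^{1-\gamma},\ \varepsilon^\gamma\big\}.$$
The examples have polylogarithmic size, so the exponents cannot be improved even if the constants are allowed to grow polynomially with $n$. Since $\gamma\to0$ as $\theta\to\pi/2$, no single positive Hölder exponent serves all the classes at the slow limit.

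The upper bound also covers imperfect selectors. Suppose that the HSS acts on a state delayed by at most $\Delta\le1/\kappa$, as in a sample-and-hold implementation. This is a disturbance of norm at most $\kappa\Delta$, so $\operatorname{dev}(x)\le C\Delta^\gamma$.

The lower bounds describe what the certificate can guarantee over a class of networks. The examples change with $\tau$ and $\varepsilon$, and we do not claim that one fixed network has unbounded gain. We exhibit particular forced solutions without showing that they attract nearby ones. The synaptic matrices need not obey Dale's law.

## VIII. Conclusions

Under LDS the whole $\tau$-LTN family is stable, but the robustness that the certificate guarantees decays as a power of $\tau$. The sector angle of the drift determines that power exactly, and it also determines the optimal Hölder exponent of the slow limit.

Two questions remain open. The first is whether the $o(1)$ in $R(\infty,\varepsilon)=\varepsilon^{\gamma+o(1)}$ can be removed. The second is whether Theorem VI.4 has a matching upper bound in $n$.
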